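# Compilation of Rational Logic Program Revision into Weak Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to compute the revision of a finite propositional logic program $P$ by a program $Q$ for an arbitrary rational operator. Known representation theorems describe such operators by tables of exponential size. We show when these tables can be replaced by a short program.

Suppose that an operator satisfies the AGM postulates and can be evaluated in $\Sigma^p_2\cap\Pi^p_2$ whenever $Q$ has at most two classical models. Given $P$, an alphabet and a bound $s$, a randomized polynomial-time algorithm then builds, with high probability, one disjunctive program with weak constraints that revises $P$ by *every* $Q$ with at most $s$ rules over that alphabet. One adds $Q$ unchanged and reads off the optimal answer sets. This holds for the SE-model postulates studied by Schwind and Inoue, where the optimal answer sets are filtered by a marker atom. It holds without a marker for a version of the postulates on answer sets that includes irrelevance of auxiliary atoms. When size is disregarded, that version characterizes exactly the operators obtained by relaxing $P$ with weak constraints.

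The main tool turns efficient pairwise comparisons into a succinct cost function. It also compiles into weighted MaxSAT every rational propositional revision operator whose two-model instances are in $\mathsf{NP}\cap\mathsf{coNP}$. For the answer-set postulates, the bound $s$ cannot be removed, and the complexity assumption cannot be weakened to $\mathsf P^{\Sigma^p_2}$ unless the polynomial hierarchy collapses.

## 1 Introduction

A logic program under the answer set semantics often has to absorb new rules that conflict with it. The standard requirements on such a change are the postulates of Alchourrón, Gärdenfors and Makinson (1985). Katsuno and Mendelzon (1991) showed that in propositional logic they amount to selecting the best models of the new information in a total preorder.

Delgrande et al. (2013b) carried the postulates over to logic programs by means of SE models (Turner 2003). Delgrande et al. (2013a) and Schwind and Inoue (2016) then characterized the operators that satisfy them. In the latter characterization, an operator attaches to each program a total preorder over interpretations and, to each interpretation, a family of its subsets. One aim of Schwind and Inoue was to understand the computational properties of rational operators, and they derived complexity results for four of them. In general, however, their structures have exponential size and do not say how to run an operator.

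Users of answer set solvers handle conflicts differently. They make rules defeasible, price each violation by a *weak constraint* (Buccafurri et al. 2000), and ask for the cheapest answer sets. This raises the question of how much of rational revision can be carried out in that way, and at what size.

There are two obstacles. First, the postulates provide comparisons, whereas a solver needs numbers. The obvious number for an interpretation is the count of better ones, and computing it is a counting problem. Second, the merit of an interpretation depends on the reduct of the new program. A program written in advance cannot read the rules that will be added to it.

In this paper we overcome both obstacles and obtain the following results.

- (i) Every total preorder whose weak and strict comparisons have short certificates is represented by a minimization problem of polynomial size (Proposition 1).
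- (ii) Six AGM-style postulates on answer sets characterize the revision operators obtained by relaxing a program with weak constraints. This holds for normal, disjunctive and generalized programs (Proposition 3).
- (iii) Consider an operator that satisfies these postulates or those based on SE models, and that can be evaluated in $\Sigma^p_2\cap\Pi^p_2$ on new programs with at most two models. It can be compiled in randomized polynomial time into a program with weak constraints that serves all new programs up to a given size, with a marker atom in the SE case (Proposition 4). This is our main result.

Section 2 treats the propositional case. Section 3 presents logic programs and the two sets of postulates. Section 4 gives the characterization. Section 5 gives the compilation result, its limits and a comparison with earlier work. We conclude in Section 6. Proofs are collected in an appendix.

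## 2 Belief revision in propositional logic

### 2.1 Formal preliminaries

An interpretation is a finite set of atoms. Over a finite alphabet $A$ it is also read as a bit string. For a set $\mathcal M$ of interpretations, let $\mathcal M|_V=\{Y\cap V\mid Y\in\mathcal M\}$.

A *$\Sigma_k$-circuit* is a Boolean circuit preceded by $k$ alternating blocks of quantifiers, the first of which is existential. For every language in $\Sigma^p_k$, such circuits can be produced in time polynomial in the input length. Weights are nonnegative integers written in binary.

### 2.2 Propositional revision operators

**Definition 1 (KM revision operator).** A *KM revision operator* gives, for each finite alphabet, a map $(\phi,\psi)\mapsto\phi\circ\psi$ on formulae such that:

- **(R1)** $\phi\circ\psi\models\psi$;
- **(R2)** if $\phi\wedge\psi$ is consistent, then $\phi\circ\psi\equiv\phi\wedge\psi$;
- **(R3)** if $\psi$ is consistent, so is $\phi\circ\psi$;
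- **(R4)** equivalent arguments give equivalent results;
- **(R5)** $(\phi\circ\psi)\wedge\chi\models\phi\circ(\psi\wedge\chi)$;
- **(R6)** if $(\phi\circ\psi)\wedge\chi$ is consistent, the converse of (R5) holds.

**Theorem 1 (Katsuno and Mendelzon 1991).** *If $\circ$ is a KM revision operator, then every $\phi$ has a total preorder $\le_\phi$ such that $mod(\phi\circ\psi)=\min(mod(\psi),\le_\phi)$ for all $\psi$.*

Deciding $I\le_\phi J$ thus amounts to revising $\phi$ by a formula whose only models are $I$ and $J$. The next result turns such comparisons into numbers.

**Proposition 1.** *For each $k\ge1$ there is a randomized polynomial-time algorithm with the following behavior. Its input consists of two $\Sigma_k$-circuits defining a total preorder $\le$ on a set $E\subseteq\{0,1\}^N$ and its strict part $<$, both false outside $E\times E$. Its output is a $\Sigma_k$-circuit $G(e,v)$, where $v$ is an integer of $O(N^2)$ bits. With probability at least $1-2^{-N}$, the function*
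$$u(e)=\min\{v\mid G(e,v)\}$$
*is defined exactly on $E$, and $e\le e'$ if and only if $u(e)\le u(e')$.*

To obtain a value for $e$, one guesses a descending chain $p_1>\dots>p_l\ge e$ and writes down random keys of its elements, padded with a large digit. Better elements have more chains to choose from. Randomness keeps the best chain short.

**Example 1.** Let $a<b<c$. Suppose their keys in the first position are $3,1,2$, and the key of $a$ in the second position is $5$. The best chains for $a,b,c$ are $(b,a)$, $(b)$ and $(c)$. With padding digit $9$, their values are $15<19<29$.

**Corollary 1.** *Let $\circ$ be a KM revision operator for which deciding $I\le_\phi J$ is in $\mathsf{NP}\cap\mathsf{coNP}$. From $\phi$ and its alphabet $A$ one can build in randomized polynomial time a CNF formula $\Gamma$, with auxiliary atoms and weights on atoms, such that the following holds with probability at least $1-2^{-|A|}$. For every $\psi$ over $A$, the models of $\phi\circ\psi$ are the restrictions to $A$ of the minimum-weight models of $\Gamma\wedge\psi$.*

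Indeed, take $k=1$, write $G$ in CNF with one atom per gate, and give weight $2^i$ to the $i$-th bit of $v$.

## 3 Belief revision in logic programming

### 3.1 Preliminaries on logic programming

A *generalized logic program* (GLP) is a finite set of rules
$$a_1;\dots;a_k;{\sim}b_1;\dots;{\sim}b_l\leftarrow c_1,\dots,c_m,{\sim}d_1,\dots,{\sim}d_n .$$
It is *disjunctive* (a DLP) if $l=0$ in every rule, and *normal* (an NLP) if moreover $k\le1$. A rule with $k=l=0$ is a *constraint*, and its head is written $\bot$. We write $at(Q)$ for the set of atoms of $Q$. Throughout, $\mathcal K$ is one of the three classes.

The reduct $Q^Y$ contains $a_1;\dots;a_k\leftarrow c_1,\dots,c_m$ for each rule of $Q$ with all $b_i$ in $Y$ and no $d_i$ in $Y$. Put
$$Sub(Q,Y)=\{X\subseteq Y\mid X\models Q^Y\}.$$
Then $Y\models Q$ if and only if $Y\in Sub(Q,Y)$. The set $AS(Q)$ of *answer sets* consists of the $Y$ with $Sub(Q,Y)=\{Y\}$. A program is *coherent* if it has an answer set. The set $SE(Q)$ of *SE models* consists of the pairs $(X,Y)$ with $Y\models Q$ and $X\in Sub(Q,Y)$. Programs with the same SE models are *strongly equivalent*.

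Two facts follow from the definitions:

- **(F1)** If $Y\in AS(Q)$ and $Y\models R$, then $Y\in AS(Q\cup R)$.
- **(F2)** If $C$ is a set of constraints and $Y\models C$, then $Sub(Q\cup C,Y)=Sub(Q,Y)$. Hence $AS(Q\cup C)=\{Y\in AS(Q)\mid Y\models C\}$.

We fix two disjoint infinite sets of *public* and *private* atoms. The arguments and results of revision use only public atoms.

**Definition 2 (Weighted program).** A *weighted program* $T$ is a program with a weight on each of its atoms, that is, with one weak constraint per atom. The *cost* of an answer set of $T\cup Q$ is the total weight of the atoms of $T$ that it contains. We denote by $Opt(T,Q)$ the set of public parts of the answer sets of least cost.

### 3.2 Logic program revision operators

**Definition 3 (GLP revision operator; Delgrande et al. 2013b).** A *GLP revision operator* $\star$ gives, for each finite alphabet, a binary operation on GLPs satisfying (R1)–(R6). Here entailment is inclusion of SE models, conjunction is union of programs, and consistency is the existence of an SE model.

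We need the following part of the known characterization.

**Theorem 2 (Schwind and Inoue 2016, Proposition 3).** *If $\star$ is a GLP revision operator, then every $P$ has a total preorder $\le_P$ and sets $P(Y)$ with $Y\in P(Y)\subseteq2^Y$ such that, for all $Q$,*
$$SE(P\star Q)=\{(X,Y)\in SE(Q)\mid Y\in\min(mod(Q),\le_P),\ X\in P(Y)\}.$$

**Example 2.** Let $P=\{p\leftarrow,\ q\leftarrow\}$ and $Q=\{\bot\leftarrow p,\ \ \bot\leftarrow{\sim}r,\ \ r\leftarrow{\sim}q\}$. The models of $Q$ are $\{r\}$ and $\{q,r\}$, and only the first is an answer set.

Consider the skeptical operator of Schwind and Inoue based on the Hamming distance. It keeps the SE models of $Q$ whose second component is $\{q,r\}$. So $P\star Q$ has no answer set, although $Q$ has one. Adding $\bot\leftarrow q$ to $Q$ brings back the answer set $\{r\}$.

By (F2), no map $Q\mapsto Opt(T,Q)$ behaves like this, which is why GLP revision operators will need a marker atom. The example also suggests stating the postulates on answer sets, with coherence in place of consistency.

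For a finite set $V$ of public atoms, write $Q\equiv_VQ'$ if $AS(Q\cup R)|_V=AS(Q'\cup R)|_V$ for all GLPs $R$ over $V$ (Eiter et al. 2005). This is strong equivalence with the atoms outside $V$ treated as auxiliary.

**Definition 4 (AS revision operator).** An *AS revision operator for $\mathcal K$* maps $P,Q\in\mathcal K$ to a GLP $P\star Q$ so that, for all $P,Q,Q'\in\mathcal K$ and all sets $C$ of constraints:

- **(AS1)** every answer set of $P\star Q$ is a model of $Q$;
- **(AS2)** if $P\cup Q$ is coherent, then $AS(P\star Q)=AS(P\cup Q)$;
- **(AS3)** if $Q$ or $P\star(Q\cup C)$ is coherent, so is $P\star Q$;
- **(AS4)** if $at(P)\subseteq V$ and $Q\equiv_VQ'$, then $AS(P\star Q)|_V=AS(P\star Q')|_V$;
- **(AS5)** $AS((P\star Q)\cup C)\subseteq AS(P\star(Q\cup C))$;
- **(AS6)** if $(P\star Q)\cup C$ is coherent, the converse of (AS5) holds.

The second case of (AS3) says that a constraint never repairs a failed revision. Its propositional counterpart follows from (R1) and (R3). Postulate (AS4) says that the auxiliary atoms used to write $Q$ do not matter. Dependence on the syntax of $P$ is permitted, since full syntax independence conflicts with support together with inertia of facts (Slota and Leite 2014).

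The restriction of (AS5) to constraints is forced.

**Proposition 2.** *Let $R\in\mathcal K$ not be strongly equivalent to a set of constraints, and let $R'$ be a copy of $R$ on disjoint atoms. No operator satisfying (AS1)–(AS3) satisfies (AS5) both with $R$ and with $R'$ in place of $C$.*

## 4 Characterization of AS revision operators

AS revision operators rank an interpretation together with the obstacles to its being an answer set.

**Definition 5 (Candidate, type).** Let $V$ be finite and put
$$H_V(Q,Y)=\{X\cap V\mid X\in Sub(Q,Y),\ X\ne Y\}.$$
A model $Y$ of $Q$ is a *$V$-candidate* if $Y\cap V\notin H_V(Q,Y)$. Its *$V$-type* is the pair $(Y\cap V,\ H_V(Q,Y))$. The $V$-types of $Q$ are those of its $V$-candidates. A type $(I,H)$ *dominates* $(I,H')$ if $H\subseteq H'$. A type is *realizable* if it is a type of some program in $\mathcal K$.

Every $V$-candidate of $Q$ is included in $V\cup at(Q)$, since any other atom could be dropped from it. There are finitely many $V$-types. The answer sets of $Q$ are its candidates with $H=\emptyset$.

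**Definition 6 (Faithful ranking).** A *faithful ranking* for $P$ is a map $\kappa$ from the realizable $at(P)$-types to $\mathbb N\cup\{\infty\}$ such that:

1. $\kappa(I,H)=0$ if and only if $I\models P$ and no member of $H$ satisfies $P^I$;
2. $\kappa(I,\emptyset)<\infty$;
3. if $t$ dominates $t'$, then $\kappa(t)\le\kappa(t')$.

**Definition 7 (Relaxation).** A *relaxation* of $P$ is a weighted program $T$, with public atoms in $at(P)$, such that for every $Q\in\mathcal K$:

1. the public parts of the answer sets of $T\cup Q$ of cost $0$ are exactly the answer sets of $P\cup Q$;
2. $T\cup Q$ is coherent whenever $Q$ is.

**Proposition 3.** *For a map $\star$ from pairs of programs in $\mathcal K$ to GLPs, the following are equivalent:*

- *(a) $\star$ is an AS revision operator for $\mathcal K$;*
- *(b) every $P\in\mathcal K$ has a faithful ranking such that, for all $Q\in\mathcal K$, $AS(P\star Q)$ consists of the $at(P)$-candidates of $Q$ whose type has the least finite rank;*
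- *(c) every $P\in\mathcal K$ has a relaxation $T$ such that $AS(P\star Q)=Opt(T,Q)$ for all $Q\in\mathcal K$.*

*In (c), $T$ can be chosen disjunctive.*

One finite $T$ serves all $Q$, whatever their size and atoms. It may be very large.

**Example 3.** For each rule $r$ of $P$, take private atoms $k_r,d_r$. Add $k_r$ to the body of $r$, add the rules $k_r\leftarrow{\sim}d_r$ and $d_r\leftarrow{\sim}k_r$, and give weight $1$ to $d_r$ and $0$ to all other atoms. This relaxation drops as few rules as possible. On Example 2 it returns $\{r\}$. Revising the same $P$ by $\{\bot\leftarrow p,\ r\leftarrow\}$ returns $\{q,r\}$.

**Example 4.** Let $\mathcal K$ be the class of NLPs and $V=at(P)$. Read each $X\subseteq V$ as a number $\#X<2^{|V|}$. For $I\models P$, put
$$\kappa(I,H)=\sum_{X\in H,\ X\models P^I}2^{\#X},$$
and put $\kappa(I,H)=2^{2^{|V|}}$ otherwise. This faithful ranking compares models of $P$ lexicographically by their counterexamples to minimality. Its ranks have exponentially many bits.

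## 5 Revision operators compiled into weak constraints

### 5.1 Compilation result

The postulates allow uncomputable operators, so some computational assumption is needed. Ours concerns only the smallest revisions.

**Definition 8 (Feasibility on pairs).** A *pair instance* consists of a finite alphabet $A$, programs $P,Q$ over $A$, and interpretations $Y,Y'\subseteq A$ such that $Q$ has no other model included in $A$. An operator is *feasible on pairs* if deciding $Y\in AS(P\star Q)$ on pair instances is in $\Sigma^p_2\cap\Pi^p_2$. For a GLP revision operator we require the same of deciding $Y\models P\star Q$.

The class $\mathsf P^{\mathsf{NP}}$ is contained in $\Sigma^p_2\cap\Pi^p_2$, and it already covers the usual operators. These include the cardinality-based operator of Delgrande et al. (2013b), and the skeptical and brave operators over the drastic and Hamming distances. Binary search with an $\mathsf{NP}$ oracle finds the distances involved, and one more query tests minimality.

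The operator of Example 4 is also feasible on pairs. Being a candidate is a $\mathsf{coNP}$ property, membership in $H$ is Horn satisfiability, and an $\mathsf{NP}$ oracle finds the highest bit on which two ranks differ.

We now state our main result.

**Proposition 4.** *Let $\star$ be an AS revision operator for $\mathcal K$, or a GLP revision operator (with $\mathcal K$ the class of GLPs), and assume that $\star$ is feasible on pairs. There is a randomized algorithm that takes $P\in\mathcal K$, a nonempty finite alphabet $A\supseteq at(P)$ and $s\ge1$. It runs in time polynomial in $|P|$, $|A|$ and $s$, and returns a weighted DLP $T$ with public atoms in $A$. With probability at least $1-2^{-s|A|}$, the following holds simultaneously for all $Q\in\mathcal K$ over $A$ with at most $s$ rules:*

- *(i) for an AS revision operator, $AS(P\star Q)=Opt(T,Q)$;*
- *(ii) for a GLP revision operator, $AS(P\star Q)$ consists of the public parts of those least-cost answer sets of $T\cup Q$ that contain a designated private atom $ok$.*

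*In particular, a program $T$ of polynomial size with this property always exists.*

The algorithm uses no oracle and never sees $Q$. The program $T$ *guesses* the program to which it has been added. The minimality test of the answer set semantics checks that the guess is no more favorable than the true $Q$, and Proposition 1 prices the guess. By monotonicity, the true $Q$ is a cheapest admissible guess.

**Corollary 2.** *For an operator as in Proposition 4, deciding whether an atom belongs to some (or every) answer set of $P\star Q$ is in $\mathsf{BPP}^{\Sigma^p_2}$.*

Indeed, one builds $T$ with $s\ge2$ large enough for $Q$, finds the least cost by binary search with a $\Sigma^p_2$ oracle, and asks one further query.

### 5.2 Limits of the compilation

The next result addresses the size bound, the complexity assumption and the use of randomness.

**Proposition 5.**

- *(i) Let $\star$ be the operator of Example 4. For each $n\ge2$ there are a program $P$ of $n$ rules and an alphabet $A$ of $n+2$ atoms with the following property. Every weighted program $T$ with public atoms in $A$ that satisfies $Opt(T,Q)=AS(P\star Q)$ for all NLPs $Q$ over $A$ has at least $\binom n{\lfloor n/2\rfloor}$ atoms.*
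- *(ii) There is an AS revision operator whose pair instances are decidable in $\mathsf P^{\Sigma^p_2}$ and which has no polynomial-size programs as in Proposition 4(i), unless the polynomial hierarchy collapses.*
- *(iii) If the algorithm of Proposition 1 can be made deterministic for $k=1$, then $\mathsf E^{\mathsf{NP}}$ contains a language of circuit complexity $\Omega(2^n/n)$.*

To our knowledge, the lower bound in (iii) is open.

### 5.3 Comparison with other existing works

The complexity of revision and the size of its results have mostly been studied one operator at a time (Eiter and Gottlob 1992; Cadoli et al. 1999). Likewise, the encodings of Delgrande et al. (2013b) are written for their particular operators. Proposition 4 derives an encoding from the postulates and a procedure for pair instances.

Coste-Marquis et al. (2004) compare the succinctness of specific preference languages. By Proposition 1, weighted CNF with auxiliary atoms simulates, with polynomial overhead in size, every language of total preorders with polynomial-time comparisons.

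Among works that require the revised program to have an answer set, Delgrande (2010) keeps a core of the AGM postulates that omits the counterparts of (R2), (R5) and (R6). Zhuang et al. (2016) characterize a syntactic construction by belief-base postulates. Restoring coherence by minimal changes, as in Example 3, is a known idea (Sakama and Inoue 2003; Balduccini and Gelfond 2003; Lee and Wang 2016). Our types, and Lemmas 1 and 2 below, are variants of the description of projected equivalence by Eiter et al. (2005); see also Aguado et al. (2019).

Korten and Pitassi (2024) and Hirsch and Volkovich (2025) study how to find the minimum of a linear order given by a circuit. The latter do so by repeatedly shrinking the rank with the help of an oracle. Proposition 1 represents the whole preorder by one cost function, and its construction needs no oracle. Its chains are modeled on randomized search trees (Seidel and Aragon 1996). The proofs also use the isolation estimate of Valiant and Vazirani (1986), lexicographic objectives as in Krentel (1988), and the saturation technique of Eiter and Gottlob (1995).

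## 6 Conclusion

We showed that rationality, together with feasibility on programs with two models, suffices to compile a revision operator into weak constraints of polynomial size, for new programs of bounded size. This applies to the operators characterized by Schwind and Inoue. It also applies to AS revision operators, which are exactly those given by relaxations.

The compiled program computes the answer sets of the revised program, not its rules, and we have not tried to make it small enough for practice. Two questions remain. One is whether membership of the pair instances in $\Sigma^p_2$ alone is enough. The other is which postulates characterize the operators that have a normal relaxation.

## Appendix: Proofs of Propositions

### Proposition 1

*Comparisons given by $\Sigma_k$-circuits yield a succinct cost function.*

*Proof.* Let $L=48N$ and $M=2^{N+2}$. Choose independent uniformly random affine maps $h_1,\dots,h_L:\{0,1\}^N\to\{0,1\}^{N+2}$ over the two-element field. The values of each $h_i$ are uniform and pairwise independent. Reading strings as integers, put
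$$key_i(p)=2^Nh_i(p)+p .$$
Each $key_i$ is injective, and all keys are smaller than $B-1$, where $B=2^{2N+3}$.

Let $G(e,v)$ hold if there are $1\le l\le L$ and $p_1>\dots>p_l\ge e$ such that the $L$ digits of $v$ in base $B$, most significant first, are
$$key_1(p_1),\dots,key_l(p_l),\ B-1,\dots,B-1 .$$
This is a $\Sigma_k$-circuit of polynomial size. Such a chain exists exactly when $e\in E$.

The least value is found greedily. Let $S_0(e)=\{p\mid p\ge e\}$.

- If $S_{i-1}(e)\neq\emptyset$, let $p_i$ be its element of least $key_i$, and put $S_i(e)=\{p\in S_{i-1}(e)\mid p<p_i\}$. The $i$-th digit of $u(e)$ is $key_i(p_i)$.
- If $S_{i-1}(e)=\emptyset$, put $S_i(e)=\emptyset$. The $i$-th digit is $B-1$.

Call the choice of maps *good* if $S_L(e)=\emptyset$ for all $e\in E$.

*A good choice represents the preorder.* Tied elements have the same chains, hence the same value. Let $e<e'$, and consider the statement
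$$(\ast_i)\qquad S_i(e')\subseteq S_i(e)\ \text{ and }\ e\in S_i(e).$$
It holds for $i=0$. Given $(\ast_{i-1})$, the $i$-th digit of $u(e)$ is a key and is at most the $i$-th digit of $u(e')$. If the two digits are equal, both chains use the same $p_i$. Then $p_i\ge e'>e$, so $(\ast_i)$ holds. Goodness rules out $(\ast_L)$. So some digit differs, and at the first difference $u(e)$ has the smaller digit. Thus $u(e)<u(e')$. By totality, $u$ represents $\le$.

*Most choices are good.* Fix $e$ and $h_1,\dots,h_{i-1}$, and suppose that $S=S_{i-1}(e)$ has $m\ge1$ elements. List $S$ in nondecreasing order, and let $S^-$ consist of the first $\lceil m/2\rceil$ elements. If $p_i\in S^-$, then $|S_i(e)|\le m/2$.

Choose a power of two $q$ with $1/4\le mq\le1/2$. Then $qM$ is an integer. Call $p$ *low* if $h_i(p)<qM$. By pairwise independence, a given $p\in S$ is the only low element of $S$ with probability at least $q-(m-1)q^2$, and in that case $p_i=p$. These events are disjoint, so
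$$\Pr[p_i\in S^-]\ \ge\ \tfrac12\,mq\,(1-mq)\ \ge\ \tfrac3{32}.$$
Hence $\mathbb E|S_i(e)|\le(1-\tfrac3{64})\,\mathbb E|S_{i-1}(e)|$. Since $(1-\tfrac3{64})^{16}<\tfrac12$, we get $\mathbb E|S_L(e)|\le2^N2^{-3N}$. By a union bound over $e$, the choice fails to be good with probability at most $2^{-N}$. ∎

### Two constructions and two lemmas

A *pointed program* over $A$ is a pair $(Q,Y)$ with $Q$ over $A$ and $Y\subseteq A$. The *sum* of $(Q_1,Y_1),\dots,(Q_m,Y_m)$ uses *selector* atoms $z_1,\dots,z_m\notin A$. For each $j$ it contains:

- the rule with head $z_j$ and body $\{{\sim}z_i\mid i\ne j\}$, and the constraints $\bot\leftarrow z_i,z_j$ for $i\ne j$;
- the constraints $\bot\leftarrow z_j,{\sim}a$ for $a\in Y_j$, and $\bot\leftarrow z_j,a$ for $a\in A\setminus Y_j$;
- the rules of $Q_j$, with $z_j$ added to their bodies.

The sum $Q^+$ belongs to $\mathcal K$ if all $Q_j$ do. Its models within $A\cup\{z_1,\dots,z_m\}$ are the sets $Y_j\cup\{z_j\}$ with $Y_j\models Q_j$. The reduct at such a model contains the fact $z_j$, so
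$$Sub(Q^+,Y_j\cup\{z_j\})=\{X\cup\{z_j\}\mid X\in Sub(Q_j,Y_j)\}.\tag{1}$$

For a type $t=(I,H)$, let $R_t$ contain, for each $X\in H$, the rule with body $X$ whose head is the disjunction of $I\setminus X$. Among the subsets of $I$, this rule is violated only by $X$. Hence
$$Sub(R_t,I)=2^I\setminus H.\tag{2}$$

**Lemma 1.** *Let $Q$ use only public atoms, and let the public atoms of $R$ lie in a finite public set $V$. Let $Y$ be public, $Z$ private and $I=Y\cap V$. Then $Y\cup Z\in AS(Q\cup R)$ if and only if $Y$ is a $V$-candidate of $Q$, $I\cup Z$ is a $V$-candidate of $R$, and $H_V(Q,Y)\cap H_V(R,I\cup Z)=\emptyset$.*

*Proof.* The members of $Sub(Q\cup R,Y\cup Z)$ correspond to the pairs in $Sub(Q,Y)\times Sub(R,I\cup Z)$ whose components agree on $V$. The pair $(Y,I\cup Z)$ is present exactly when $Y\models Q$ and $I\cup Z\models R$. Any other pair is smaller in its first component only, in its second only, or in both. The three conditions exclude exactly these three cases. ∎

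**Lemma 2.** *$Q\equiv_VQ'$ if and only if every $V$-type of either program is dominated by a $V$-type of the other.*

*Proof.* Let $R$ be over $V$. By Lemma 1, $I\in AS(Q\cup R)|_V$ if and only if $I\models R$ and $Q$ has a type $(I,H)$ with $H\cap H_V(R,I)=\emptyset$. This gives the if part.

Conversely, let $t=(I,H)$ be a type of $Q$. By (2), $I$ belongs to $AS(Q\cup R_t)|_V$, hence to $AS(Q'\cup R_t)|_V$. By (2) again, $Q'$ has a type $(I,H')$ with $H'\subseteq H$. The other direction is symmetric. ∎

### Proposition 2

*Postulate (AS5) cannot be extended to $R$ and its copy $R'$.*

*Proof.* There are $X\subsetneq Y\subseteq at(R)$ with $Y\models R$ and $X\not\models R^Y$. Otherwise $R$ would have the same SE models as the constraints excluding its non-models. Let $X',Y'$ be their copies and $W=Y\cup Y'$.

Let $Q_0$ consist of the facts $W$. Let $Q_1$ consist of the facts $X\cup Y'$ and the rules $a\leftarrow b$ for $a,b\in Y\setminus X$, so that $Sub(Q_1,W)=\{X\cup Y',W\}$. Define $Q_2$ symmetrically. Let $Q$ be the sum of the $(Q_j,W)$ over $at(R)\cup at(R')$, and let $P=\{\bot\leftarrow z_0\}$. By (1), $Q$ is coherent and
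$$AS(P\cup Q\cup R)=\{W\cup\{z_1\}\},\qquad AS(P\cup Q\cup R')=\{W\cup\{z_2\}\}.$$

By (AS3), $P\star Q$ has an answer set $Z$. By (AS1), $Z\models Q$, so $Z$ satisfies $R$ and $R'$. By (F1), the extended (AS5) and (AS2), $Z$ belongs to both displayed sets, which are disjoint. ∎

### Proposition 3

*AS revision operators, faithful rankings and relaxations define the same answer sets.*

*Proof.* **(a) implies (b).** Fix $P$, and put $V=at(P)$ and $F(Q)=AS(P\star Q)$. Candidates and types refer to $V$ unless stated otherwise.

*Step 1: every $Y\in F(Q)$ is a candidate of $Q$.* Let $C$ be constraints fixing each atom of $V\cup at(Q)\cup Y$ to its value in $Y$. By (F2) and (AS5), $Y\in F(Q\cup C)$. If $Y$ is not a candidate of $Q$, then $Q\cup C$ has no candidate. So $Q\cup C\equiv_V\{\bot\leftarrow\}$ by Lemma 2. But $F(\{\bot\leftarrow\})=\emptyset$ by (AS1), contradicting (AS4).

*Step 2: only types matter.* Let $Y_1,\dots,Y_m$ and $Y'_1,\dots,Y'_m$, with $m\ge1$, list all candidates of $Q$ and of $Q'$, possibly with repetitions. Suppose that $Y_j$ and $Y'_j$ have the same type for each $j$. We claim that, for some set $J$,
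$$F(Q)=\{Y_j\mid j\in J\}\quad\text{and}\quad F(Q')=\{Y'_j\mid j\in J\}.\tag{3}$$

Put $A=V\cup at(Q)$, and extend the first list by the remaining models of $Q$ within $A$. Let $Q^+$ be the sum of the $(Q,Y_j)$, with selectors that occur in none of $P,Q,Q'$. By (1), $Q^+$ and $Q$ have the same $A$-types, so $Q^+\equiv_AQ$. By Step 1, $F(Q^+)=\{Y_j\cup\{z_j\}\mid j\in J\}$ for some $J\subseteq\{1,\dots,m\}$. By (AS4) and Step 1, $F(Q)=\{Y_j\mid j\in J\}$.

Define $Q'^+$ and $J'$ likewise, using the same $z_1,\dots,z_m$. Relative to $V\cup\{z_1,\dots,z_m\}$, the appended models are still not candidates, and by (1) the two sums have the same types. Lemma 2 and (AS4) give $J=J'$, which proves (3).

Apply (3) with $Q'=Q$ to two lists without repetitions that differ by exchanging two candidates of the same type. It follows that $F(Q)$ contains both of them or neither.

*Step 3: the ranking.* Form the sum of one pointed program from $\mathcal K$ for each realizable type $t$, with selector $z_t$. For a set $S$ of realizable types, let $Q_S$ be this sum together with $\bot\leftarrow z_t$ for all $t\notin S$. It has exactly one candidate of each type in $S$, and no other. Let $\gamma(S)\subseteq S$ be the set of types of the members of $F(Q_S)$. By Steps 1 and 2, if $S$ is the set of types of $Q$, then $F(Q)$ consists of the candidates of $Q$ with type in $\gamma(S)$.

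For $S'\subseteq S$, the program $Q_{S'}$ is $Q_S$ plus constraints. Therefore:

- if $\gamma(S)\cap S'\ne\emptyset$, then $\gamma(S')=\gamma(S)\cap S'$, by (AS5) and (AS6);
- if $\gamma(S)=\emptyset$, then $\gamma(S')=\emptyset$, by (AS3).

Let $\Theta_0$ be the set of realizable types $(I,H)$ such that $I\models P$ and no member of $H$ satisfies $P^I$. By Lemma 1, $AS(P\cup Q)$ consists of the candidates of $Q$ with type in $\Theta_0$. So (AS2) gives $\gamma(S)=S\cap\Theta_0$ whenever this intersection is nonempty.

Let $\Theta_{i+1}$ be $\gamma$ applied to the realizable types outside $\Theta_0\cup\dots\cup\Theta_i$. Put $\kappa=i$ on $\Theta_i$, and $\kappa=\infty$ on the types that belong to no $\Theta_i$. By the properties above, $\gamma(S)=S\cap\Theta_i$ for the first $\Theta_i$ that meets $S$, and $\gamma(S)=\emptyset$ if there is none. This is the required description of $F$.

*Step 4: faithfulness.* Condition 1 holds by construction. For condition 2, take the facts $I$ and the constraints $\bot\leftarrow a$ for $a\in V\setminus I$. This program is coherent and its only type is $(I,\emptyset)$, so (AS3) applies.

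For condition 3, let $t$ dominate $t'$ and suppose $\kappa(t')<\kappa(t)$. Let $e,e'$ be pointed programs realizing them. By (1) and Lemma 2, the sum of $e,e,e'$ and the sum of $e,e$ are equivalent relative to $V\cup\{z_1\}$. On the first sum, $F$ is nonempty and none of its members contains $z_1$. On the second, $F$ is empty or has a member containing $z_1$. This contradicts (AS4).

**(b) implies (c).** Let $V=at(P)$. Let $T$ be the sum over $V$ of the $(R_t,I)$, for all realizable $t=(I,H)$ of finite rank. Take private selectors $z_t$ of weight $\kappa(t)$, and give all other atoms weight $0$. This is a DLP.

By (1), (2) and Lemma 1, the answer sets of $T\cup Q$ are the sets $Y\cup\{z_t\}$ where $Y$ is a candidate of $Q$ whose type dominates $t$. By condition 3, $Y$ has such an extension exactly when its own type has finite rank, and this rank is the least cost of an extension. So $Opt(T,Q)=AS(P\star Q)$. Conditions 1 and 2, with Lemma 1, show that $T$ is a relaxation.

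**(c) implies (a).** Postulate (AS1) is immediate. Postulate (AS2) and the first case of (AS3) follow from Definition 7. By (F2), constraints only remove answer sets of $T\cup Q$, and they leave costs unchanged. This gives (AS5), (AS6) and the second case of (AS3).

For (AS4), let $V\supseteq at(P)$. By Lemma 1, only $V$-candidates of $Q$ extend to answer sets of $T\cup Q$. The least cost of an extension, or $\infty$ if there is none, is a function $c$ of the $V$-type alone. Moreover, $c(t)\le c(t')$ when $t$ dominates $t'$. Thus $Opt(T,Q)|_V$ consists of the first components of the types of $Q$ with least finite $c$. By Lemma 2, this set is the same for $Q$ and $Q'$ when $Q\equiv_VQ'$. ∎

### Proposition 4

*Rational operators that are feasible on pairs have compilations of polynomial size.*

We first isolate the saturation argument.

**Lemma 3.** *Let $\Phi(Y,g,X,y)$ be a Boolean circuit, where $X,Y\subseteq A$ and $g,y$ are bit strings. One can build in polynomial time a DLP $T$ with public atoms $A$, whose private atoms include the bits of $g$, such that the following holds for every $Q$ over $A$. The answer sets of $T\cup Q$ correspond bijectively, by restriction, to the pairs $(Y,g)$ such that $Y\models Q$ and $\Phi(Y,g,X,y)=0$ for all $X\in Sub(Q,Y)$ and all $y$.*

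*Proof.* The *guess atoms* are the bits of $g$ and a copy $\hat a$ of each $a\in A$. Let the copies stand for $Y$ and the atoms of $A$ for $X$. Take a CNF $\Psi$ over these atoms and a set $U$ of further atoms, such that $\exists U\,\Psi$ is equivalent to $\exists y\,\Phi$. With one more atom $w$, let $T$ contain:

1. $c\leftarrow{\sim}\bar c$, $\ \bar c\leftarrow{\sim}c$ and $\bot\leftarrow c,\bar c$, for each guess atom $c$;
2. $\bot\leftarrow a,{\sim}\hat a$ and $\bot\leftarrow\hat a,{\sim}a$ for $a\in A$, and $\bot\leftarrow{\sim}w$;
3. $b\leftarrow w$ for $b\in U$, and $a\leftarrow w,\hat a$ for $a\in A$;
4. one rule for each clause of $\Psi$. Its head consists of $w$ and the atoms of $A\cup U$ occurring positively in the clause. Its body consists of the atoms of $A\cup U$ occurring negatively, the atom $\bar c$ for each guess literal $c$, and the atom $c$ for each guess literal $\neg c$.

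A model of $T\cup Q$ over its atoms contains $w$, all of $U$, and exactly one of each pair $c,\bar c$. It contains $\hat a$ exactly when it contains $a$. So these models correspond to the pairs $(Y,g)$ with $Y\models Q$.

Let $Z$ be such a model, and let $Z'\subseteq Z$. To satisfy the reduct, $Z'$ must contain all atoms $c,\bar c$ of $Z$, which are facts of the reduct. If it also contains $w$, the rules in 3 force $Z'=Z$. If it does not, it satisfies the reduct exactly when $Z'\cap A\in Sub(Q,Y)$ and $Z'\models\Psi$. Hence $Z$ is an answer set exactly under the stated condition. ∎

*Proof of Proposition 4.* Fix $P$, $A$ and $s$.

*Step 1: a rank on pointed programs.* We define $\rho(Q,Y)\in\mathbb N\cup\{\infty\}$ for pointed programs over $A$ with $Q\in\mathcal K$. It is $\infty$ when $Y\not\models Q$, and it has two properties.

- **(M)** If $Y\models Q$ and $Sub(Q,Y)\subseteq Sub(Q',Y)$, then $\rho(Q,Y)\le\rho(Q',Y)$.
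- **(C)** The relation $\beta(e,e')$, meaning "$\rho(e)<\infty$ and $\rho(e)\le\rho(e')$", is in $\Sigma^p_2\cap\Pi^p_2$, with $P$ and $A$ part of the input.

In case (i), take $\kappa$ from Proposition 3. Let $\rho(Q,Y)$ be the rank of the type of $Y$ if $Y$ is an $at(P)$-candidate of $Q$, and $\infty$ otherwise. Shrinking $Sub$ while keeping $Y$ in it preserves being a candidate and gives a dominating type, so (M) holds. For $e=(Q,Y)$, equation (1) shows that $\beta(e,e')$ holds exactly when $Y\cup\{z_1\}$ is an answer set of $P$ revised by the sum of $e,e'$. This is a pair instance, so (C) holds. By Proposition 3, $AS(P\star Q)$ consists of the $Y$ with least finite $\rho(Q,Y)$.

In case (ii), take $\le_P$ and $P(Y)$ from Theorem 2. Call $(Q,Y)$ *stable* if $Sub(Q,Y)\cap P(Y)=\{Y\}$. Let $\ell(Y)$ be the number of interpretations strictly below $Y$. For $Y\models Q$, put $\rho(Q,Y)=2\ell(Y)$ if $(Q,Y)$ is stable, and $2\ell(Y)+1$ otherwise. Then (M) holds. By Theorem 2, $AS(P\star Q)$ consists of the $Y$ for which $\rho(Q,Y)$ is least, finite and even.

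For (C) in this case, let $C_{Y,Y'}$ be the set of constraints over $A$ with at most two literals that hold in both $Y$ and $Y'$. Its only models are $Y$ and $Y'$, because any other interpretation makes true a literal false in $Y$ and a literal false in $Y'$. Now $Y\le_PY'$ exactly when $Y\models P\star C_{Y,Y'}$. Also, $(Q,Y)$ is stable exactly when $Y\in AS(P\star(Q\cup C_{Y,Y}))$. These are pair instances, and $\Sigma^p_2\cap\Pi^p_2$ is closed under Boolean operations. So (C) holds, and stability lies in the same class.

*Step 2: costs.* Pad each program to exactly $s$ rules with tautologies $a\leftarrow a$. This does not change $Sub$, so by (M) it does not change $\rho$. A pointed program then has a code of $N=(4s+1)|A|$ bits.

Let $E$ be the set of codes with program in $\mathcal K$ and finite $\rho$, preordered by $\rho$. On codes with program in $\mathcal K$, this preorder is $\beta(e,e')\wedge\beta(e',e')$, and its strict part adds the conjunct $\neg\beta(e',e)$. By (C), we can build $\Sigma_2$-circuits for both in polynomial time. Proposition 1 gives $G$ and $u$, with failure probability at most $2^{-N}\le2^{-s|A|}$. Assume that it succeeds.

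Let $G'(e,v,ok)$ be $G(e,v)$ in case (i). In case (ii), add the conjunct "$ok=1$ if and only if $e$ is stable". In both cases, write $G'$ as $\exists x\,\forall y\,D(e,v,ok,x,y)$ for a Boolean circuit $D$.

*Step 3: the program.* Let $g=(Q',v,ok,x)$, where $Q'$ ranges over codes of programs with $s$ rules. Apply Lemma 3 to
$$\Phi(Y,g,X,y)=\big[X\not\models Q'^{\,Y}\big]\ \vee\ \neg D\big((Q',Y),v,ok,x,y\big).$$
Give weight $2^i$ to the $i$-th bit of $v$, and weight $0$ to every other atom. This defines $T$ in polynomial time.

Let $Q\in\mathcal K$ be over $A$ with at most $s$ rules. For $Y\models Q$, the set $Sub(Q,Y)$ is nonempty. So by Lemma 3, $T\cup Q$ has an answer set with public part $Y$ and guesses $Q',v,ok$ exactly when
$$Y\models Q,\qquad Sub(Q,Y)\subseteq Sub(Q',Y),\qquad G'\big((Q',Y),v,ok\big).$$
Its cost is $v$. These conditions give $(Q',Y)\in E$. By (M), they also give $(Q,Y)\in E$ and
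$$v\ \ge\ u(Q',Y)\ \ge\ u(Q,Y).\tag{4}$$
Conversely, if $(Q,Y)\in E$, the guess $Q'=Q$ attains the cost $u(Q,Y)$. Therefore $Opt(T,Q)$ consists of the $Y$ with least finite $\rho(Q,Y)$. This proves (i).

In an answer set of least cost, both inequalities in (4) are equalities, so $\rho(Q',Y)=\rho(Q,Y)$. In case (ii), such an answer set therefore contains $ok$ exactly when $\rho(Q,Y)$ is even. This proves (ii). ∎

### Proposition 5

*Limits of the compilation.*

*Proof.* Parts (i) and (ii) share an observation. Let $V=at(P)$ and $A=V\cup\{z_1,z_2\}$. Let $\mathcal E$ be a family of pointed programs over $V$ whose types have finite rank. Suppose that $Opt(T,Q)=AS(P\star Q)$ whenever $Q$ is the sum of two members of $\mathcal E$.

By (1) and Lemma 1 applied to $A$, the least cost of an answer set containing $z_j$ depends only on $j$ and on the $j$-th summand $e$. Call it $c_j(e)$. On the sum of $e,e$ both models are returned, so $c_1(e)=c_2(e)$ is a finite number $c(e)$. The sums of $e,e'$ then show that $c$ orders $\mathcal E$ exactly as the ranking does.

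(i) Let $|V|=n$ and $P=\{a\leftarrow a\mid a\in V\}$. Consider the families consisting of $V$, all subsets of size less than $\lfloor n/2\rfloor$, and any selection of subsets of size $\lfloor n/2\rfloor$. Each is closed under intersection, so it equals $Sub(Q,V)$ for some negation-free NLP $Q$ over $V$. The corresponding types have pairwise distinct ranks in Example 4. So $c$ takes $2^{\binom n{\lfloor n/2\rfloor}}$ values, whereas a program with $m$ atoms has at most $2^m$ costs.

(ii) Let $\Lambda$ be a $\Pi^p_2$-complete language. For every $P$, give rank $0$ to the types required by Definition 6. Give any other type $(I,H)$ rank $1$ if $I$, read as a string over $at(P)$, belongs to $\Lambda$, and rank $2$ otherwise. This ranking is faithful, and its pair instances are in $\mathsf P^{\Sigma^p_2}$.

Take $|V|=n$ and $P=\{\bot\leftarrow\}\cup\{a\leftarrow a\mid a\in V\}$, so that no type has rank $0$. Let $e_I$ be the program of facts $I$, pointed at $I$. Sums of two such programs have $O(n)$ rules. If $I_0\in\Lambda$ has length $n$, then $I\in\Lambda$ exactly when $c(e_I)\le c(e_{I_0})$. With $T$ and $c(e_{I_0})$ as advice, this is a $\Sigma^p_2$ test: guess an answer set of at most that cost and verify it. Lengths at which $\Lambda$ is empty need only one advice bit.

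So programs $T$ of polynomial size would give $\Pi^p_2\subseteq\Sigma^p_2/\mathrm{poly}$. This inclusion collapses the polynomial hierarchy (Yap 1983).

(iii) The *linear ordering principle* is the following search problem. Given a circuit for a binary relation, return a violation of the axioms of a linear order, or else the least element. Korten and Pitassi (2024) proved that some language of circuit complexity $\Omega(2^n/n)$ is decidable in time $2^{O(n)}$ with an oracle for this problem.

An $\mathsf{NP}$ oracle finds a violation if there is one. Otherwise, run the deterministic algorithm to obtain $G$. Then use the oracle to find the least $v$ for which some $G(e,v)$ holds, together with such an $e$. This $e$ is the least element. The problem is therefore in $\mathsf{FP}^{\mathsf{NP}}$, and the hard language is in $\mathsf E^{\mathsf{NP}}$. ∎
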